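\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\fl}[1]{\langle #1\rangle}

\title{The exact parameter range for collective convergence of weakly coupled winner-take-all circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hard winner-take-all (WTA) circuit makes decisions because its self-excitation is stronger than its leak. The same feedback gives it several attractors, which makes it difficult to know whether a large assembly of such circuits will come to rest. We study this question for identical linear threshold WTAs with self-excitation $\alpha>1$, inhibitory loop gain $\beta$, and ratio $\tau$ of inhibitory to excitatory time constants. If $\alpha<1+\min(\beta,1/\tau)$, we prove that every trajectory of every network with constant external input converges exponentially to an equilibrium, provided that the total absolute coupling weight onto each unit is below a positive constant. This constant, which we do not evaluate, depends only on $\alpha$, $\beta$ and $\tau$. It is independent of the number and sizes of the WTAs, and of the directions, signs and delays of the connections between their excitatory units. For all larger $\alpha$, even one WTA can fail to converge. The range strictly contains that of Rutishauser, Douglas and Slotine (2011). We also give an explicit coupling bound that prevents run-away activity, and a network of two WTAs which shows that convergence cannot be guaranteed for coupling above $\alpha-1$.
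\end{abstract}

\section{Introduction}

Local circuits of the neocortex combine strong recurrent excitation with shared inhibition, and communicate through long-range excitatory projections \citep{DM04}. A common abstraction of this arrangement is a network of winner-take-all (WTA) modules. For the abstraction to be useful, one needs a rule that can be checked module by module and that guarantees that the whole network settles, however large it is and however it is wired.

\citet{RDS11} proposed such a rule on the basis of contraction analysis. For self-excitation $\alpha$, inhibitory weights $\beta_1,\beta_2$, loop gain $\beta=\beta_1\beta_2$ and equal time constants, their range for a hard WTA is
\begin{equation}
1<\alpha<2\sqrt\beta,\qquad \tfrac14<\beta<1,\qquad
\beta<\Big(1-\frac1\alpha\Big)\Big(\beta_1^2+\frac{\alpha^2}{2}\Big).
\label{eq:old}
\end{equation}
They derived coupling bounds for particular circuits of two and three WTAs, such as $\gamma<2\sqrt\beta-\alpha$ for a reciprocal weight $\gamma$, and tested large assemblies by simulation. Their analysis examines the patterns of active units one at a time. In a general directed network one must also exclude trajectories that keep moving between patterns.

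Other methods cover parts of this problem. The Lyapunov function of \citet{SRLH98} applies when the excitatory connections are symmetric and undelayed. For a single WTA with constant input it already yields the range (\ref{eq:range}) below. However, convergence of a symmetric network can be destroyed by arbitrarily small asymmetries \citep{DFT00}. For asymmetric firing-rate networks, \citet{RBBC26} recently proved that Lyapunov diagonal stability implies global exponential stability; see \citet{BRDCB25} for WTA circuits under this condition. The condition forces a unique equilibrium and, in our setting, $\alpha<1$. The spectral radius test for boundedness of \citet{NC21} also requires $\alpha<1$. For multistable components, equilibria are known to persist under weak coupling \citep{MS95}, and there is a theory of input-to-state stability that extends to cascades \citep{AE15,FA16}. These results do not give convergence in the presence of directed loops.

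Here we determine exactly which hard WTAs can be assembled arbitrarily by weak connections without losing convergence. One positive coupling bound serves for all numbers of modules, module sizes, constant inputs and delays. In particular, the inputs may place any number of units at the point where they are about to displace a winner. To our knowledge, convergence of all trajectories under arbitrary weak directed coupling had not been proved for these circuits even with a bound that depends on the size of the network.

We use the small-gain principle for asymptotic amplitudes of \citet{Sontag02}. If the lasting fluctuation of each module is at most a fixed multiple of the lasting fluctuation of its input, then weak feedback cannot sustain any fluctuation. Our main contribution is to show that a hard WTA has such a gain, with a bound independent of its size. The proof combines the function of Seung et al.\ with a monotonicity property of the force that acts on the inhibitory unit.

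\section{Results}

We begin with the model, the main theorem and an energy estimate. We then treat a single WTA with fluctuating input, and use the result to analyze networks with arbitrary wiring. The last subsection allows strong reciprocal connections within groups of WTAs.

\subsection{The winner-take-all network}

A WTA has excitatory units $x_1,\dots,x_n$ and one inhibitory unit $y$. With $[s]_+=\max(s,0)$ and $X=\sum_i x_i$, they obey
\begin{align}
\dot x_i&=-x_i+[w_i]_+, & w_i&=\alpha x_i-y+u_i, \label{eq:x}\\
\tau\dot y&=-y+[v]_+, & v&=\beta X-\theta. \label{eq:y}
\end{align}
Here $\alpha>1$, $\beta>0$, $\tau>0$ and $\theta\ge0$. The input $u_i$ includes the threshold of unit $i$. This is the model of \citet{RDS11} with unit load: time is measured in excitatory time constants, and $y$ is $\beta_1$ times their inhibitory rate. Initial rates are nonnegative, and so all rates remain nonnegative. We put $a=\alpha-1>0$, so that (\ref{eq:x}) reads
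\[
\dot x_i=\max(-x_i,\;ax_i+u_i-y).
\]

\subsection{Combining many WTAs}

A \emph{network} consists of finitely many WTAs with the same $\alpha,\beta,\tau$, and with arbitrary sizes and thresholds $\theta_m\ge0$. Numbering all excitatory units consecutively, we couple them by
\begin{equation}
u_i(t)=I_i+\sum_j W_{ij}\,x_j(t-d_{ij}),\qquad
\|W\|=\max_i\sum_j|W_{ij}|.
\label{eq:u}
\end{equation}
The inputs $I_i$ and weights $W_{ij}$ are real constants, and the delays satisfy $0\le d_{ij}\le d$. Initial data on $[-d,0]$ are continuous and nonnegative. We write $z$ for the vector of all excitatory and inhibitory rates. The parameter range of interest is
\begin{equation}
1<\alpha<1+\min(\beta,\,1/\tau).
\label{eq:range}
\end{equation}

\begin{theorem}\label{thm:main}
If (\ref{eq:range}) holds, there is $\gamma_0>0$, depending only on $\alpha,\beta,\tau$, such that every network with $\|W\|\le\gamma_0$ has the following properties.
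\begin{enumerate}
\item[(a)] Every trajectory converges to an equilibrium $z^*$, and
\[
\limsup_{t\to\infty}\,t^{-1}\log|z(t)-z^*|\le-\kappa,
\]
where $\kappa>0$ depends only on $\alpha,\beta,\tau$ and $d$.
\item[(b)] Suppose that $d=0$. For every input vector outside a finite union of hyperplanes, and almost every initial state, the limit has at most one nonzero excitatory unit in each WTA.
\end{enumerate}
Conversely, if $\alpha\ge1+\min(\beta,1/\tau)$, there is a single uncoupled WTA with constant input that has nonconvergent trajectories.
\end{theorem}

For $\tau=1$, the range (\ref{eq:range}) replaces the bound $2\sqrt\beta$ in (\ref{eq:old}) by $\min(1+\beta,2)$, which is larger for every $\beta<1$. The other two conditions in (\ref{eq:old}) are not needed.

\subsection{Energy analysis}

Assume (\ref{eq:range}) and consider one WTA with Lipschitz inputs. Statements about derivatives are understood to hold almost everywhere. Set
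\[
\rho=\tfrac12(1/\tau+a),\qquad \sigma=\tfrac12(1/\tau-a)>0 .
\]
For $x\ge0$ and real $w$ define
\begin{align*}
\varphi(x,w)&=\tfrac12[w]_+^2-xw+\tfrac12x^2=\tfrac12([w]_+-x)^2+x[-w]_+,\\
\psi(x,w)&=(w-x)([w]_+-x)=([w]_+-x)^2+x[-w]_+ .
\end{align*}
Thus $0\le\varphi\le\psi\le2\varphi$. Following \citet{SRLH98}, and given constant reference inputs $b_i$, we use the functions
\begin{gather*}
\Phi=\sum_i\varphi(x_i,w_i),\qquad \Gamma=\frac{\varphi(y,v)}{\beta\tau},\qquad K=\Phi+\Gamma,\\
S=-\sum_i\Big(\frac a2x_i^2+b_ix_i\Big)+yX-\frac{(y+\theta)^2}{2\beta}.
\end{gather*}
The function $K$ plays the role of a kinetic energy. In particular $|\dot x|^2\le2K$.

\begin{lemma}\label{lem:energy}
If $|u_i-b_i|\le\epsilon$ and $|\dot u_i|\le\epsilon$ for all $i$, then
\[
\dot K\le2aK+\epsilon\sum_i|\dot x_i|,\qquad
\dot K+\rho\dot S\le-\sigma K+(1+\rho)\epsilon\sum_i|\dot x_i| .
\]
\end{lemma}

\begin{proof}
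Let $P=\sum_i\psi(x_i,w_i)\ge|\dot x|^2$ and $Q=\psi(y,v)/(\beta\tau)=(v-y)\dot y/\beta$. Since $\partial_x\varphi=x-w$ and $\partial_w\varphi=[w]_+-x$,
\begin{align}
\dot\Phi&=-P+\alpha|\dot x|^2-\dot y\dot X+\dot u\cdot\dot x\le aP-\dot y\dot X+\dot u\cdot\dot x,\notag\\
\dot\Gamma&=-Q/\tau+\dot y\dot X,\label{eq:Gamma}\\
\dot S&=-P+Q+(u-b)\cdot\dot x .\notag
\end{align}
Both claims follow by addition, because $K\le P+Q\le2K$.
\end{proof}

\subsection{Dynamics of a single WTA}

We first prove the converse part of Theorem~\ref{thm:main}. Take $n=1$ and a constant input $u>0$. If $a\ge\beta$, then $\dot x-\tau\dot y\ge(a-\beta)x+u\ge u$, and every trajectory is unbounded. If $1/\tau\le a<\beta$, the only equilibrium is $x=(u+\theta)/(\beta-a)$, $y=ax+u$. The dynamics near it are linear, with trace $a-1/\tau\ge0$ and determinant $(\beta-a)/\tau>0$. No other trajectory converges to it.

From now on (\ref{eq:range}) is assumed. The next lemma shows that an excitatory unit which stays bounded cannot fluctuate much more than its net drive.

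\begin{lemma}\label{lem:unit}
Let $x\ge0$ be a bounded solution of $\dot x=\max(-x,ax+g(t))$, where $g$ is continuous and $g_-\le g(t)\le g_+$ for $t\ge t_0$. Then either $x\to0$ and $\dot x\to0$, or
\[
0\le ax+g_+\le g_+-g_-\quad\text{and}\quad|\dot x|\le g_+-g_-\qquad\text{for all }t\ge t_0 .
\]
\end{lemma}

\begin{proof}
If $ax+g_->0$ at some time, then $x$ grows exponentially, which is excluded. If $ax+g_+<0$ at a time $t_1$, then $-x\le\dot x\le\max(-x,ax(t_1)+g_+)$ afterwards, which gives the first alternative. Otherwise $-g_+\le ax\le-g_-$ throughout, and $|\dot x|\le|ax+g|\le g_+-g_-$.
\end{proof}

It remains to control the inhibitory unit. For a level $\zeta$ of inhibition, define
\[
f_t(\zeta)=\frac a\beta(\zeta+\theta)+\sum_i\max\big(u_i(t)-\zeta,\,-\alpha x_i(t)\big),\qquad
k_t(\zeta)=\#\{i:\alpha x_i(t)+u_i(t)>\zeta\}.
\]
Thus $k_t(\zeta)$ counts the units that would be above threshold at this level. Direct substitution gives
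\begin{equation}
f_t(y)=\dot X-\frac a\beta(v-y),\qquad \partial_\zeta f_t(\zeta)=\frac a\beta-k_t(\zeta).
\label{eq:f}
\end{equation}
While $v>0$ we have $\tau\ddot y+(1-\tau a)\dot y=\beta f_t(y)$, so $y$ is a damped particle in the force field $\beta f_t$. The key observation is that, for constant inputs, the force at any level below $y$ is nondecreasing in time. This obstructs the return of $y$ to levels that it has left. We need a version for fluctuating inputs.

\begin{lemma}\label{lem:force}
Suppose that $b_i-\epsilon\le u_i\le b_i$, $|\dot u_i|\le\epsilon$ and $y\ge\lambda$ on $[t_1,t_2]$. Let $H=\Gamma-\int_\lambda^yf_t(\zeta)\,d\zeta$. Then, on this interval,
\[
f_t(\lambda)\ge f_{t_1}(\lambda)-\epsilon k_t(\lambda-\epsilon),\qquad
\dot H\le\epsilon\,(y-\lambda)\,k_t(\lambda).
\]
\end{lemma}

\begin{proof}
Define $\bar f_t$ like $f_t$, with $b_i$ in place of $u_i$. If $-\alpha x_i>b_i-\lambda$, then $w_i<0$ and $\dot x_i=-x_i\le0$. Hence every term of $\bar f_t(\lambda)$ is nondecreasing in $t$. Since $0\le\bar f_t(\lambda)-f_t(\lambda)\le\epsilon k_t(\lambda-\epsilon)$, the first claim follows.

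By (\ref{eq:Gamma}) and (\ref{eq:f}),
\[
\dot H=-(1/\tau-a)Q-\int_\lambda^y\partial_tf_t(\zeta)\,d\zeta .
\]
Let $\lambda<\zeta<y$. A unit with $\alpha x_i+u_i>\zeta$ contributes $\dot u_i\ge-\epsilon$ to $\partial_tf_t(\zeta)$. A unit with $\alpha x_i+u_i<\zeta$ has $w_i<0$ and contributes $\alpha x_i\ge0$. Therefore $\partial_tf_t(\zeta)\ge-\epsilon k_t(\lambda)$ for almost every such $\zeta$.
\end{proof}

\subsection{Stability of a single WTA of any size}

For a bounded Lipschitz function $g$, we measure the lasting fluctuation by the seminorms
\[
\osc g=\limsup_{t\to\infty}g-\liminf_{t\to\infty}g,\qquad
\fl g=\max\Big(\osc g,\ \lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}|\dot g(t)|\Big).
\]

\begin{proposition}\label{prop:gain}
For every compact set of parameters $(\alpha,\beta,\tau)$ satisfying (\ref{eq:range}), there is a constant $C_1$, independent of $n$ and $\theta$, such that every bounded trajectory of (\ref{eq:x})--(\ref{eq:y}) with bounded Lipschitz inputs satisfies
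\[
\max\big(\osc y,\ \max_i\fl{x_i}\big)\le C_1\max_i\fl{u_i}.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:unit} gives $\fl{x_i}\le\max(1,1/a)(\osc u_i+\osc y)$, so it suffices to bound $\osc y$. The equations are invariant under multiplication of $x,y,u,\theta$ by a positive number. We may therefore assume that $\osc y=1$ and $\max_i\fl{u_i}<\epsilon$, and must reach a contradiction when $\epsilon$ is below a constant that depends only on the parameter set.

The letters $c,C$ denote positive constants that depend only on the parameter set. A statement holds at \emph{late} times if it holds for all $t$ beyond some time, which may depend on the trajectory. Put $L=\liminf y-\epsilon\ge-\epsilon$. Choose $b_i$ so that, at late times,
\[
b_i-\epsilon\le u_i\le b_i,\qquad|\dot u_i|\le\epsilon,\qquad L\le y\le L+1+2\epsilon .
\]
In place of $n$ we use an effective number of units $M$, defined by
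\[
\mu_i=\min(x_i,1),\qquad \mu=\sum_i\mu_i,\qquad M=1+\limsup_{t\to\infty}\mu .
\]
Then $M\ge1$, and $\mu\le M$ at late times.

\medskip\noindent\emph{Step 1: bounds in terms of $M$.}
For $\epsilon\le1/3$, apply Lemma~\ref{lem:unit} with $g=u_i-y$, $g_+=b_i-L$ and $g_-=g_+-2$. Call unit $i$ \emph{surviving} if $0\le ax_i+b_i-L\le2$ and $|\dot x_i|\le2$ at late times. All other units tend to zero. Set $x_i^0=[L-b_i]_+/a$ for surviving units and $x_i^0=0$ for the others. At late times $-\dot x_i\le2\mu_i$, and
\begin{equation}
0\le x_i-x_i^0\le C\mu_i,\qquad \sum_i|\dot x_i|\le\dot X+4M.
\label{eq:mass}
\end{equation}
Thus $X$ varies by at most $CM$. There are arbitrarily late local maxima of $y$ with $y>0$, and at these $v=y$. Hence $|v-y|\le CM$ at late times.

After adding a constant to $S$ we can write
\[
S=-\sum_i\int_{x_i^0}^{x_i}(a\xi+b_i-L)\,d\xi+\frac{y-L}{\beta}\Big(v-y+\frac{y-L}2\Big).
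\]
The integrals of the nonsurviving units tend to zero. For a surviving unit, the integrand is nonnegative and at most
\[
ax_i+b_i-L\le\min(2,\ \dot x_i+\epsilon+y-L).
\]
By Cauchy--Schwarz, $\sum_i\mu_i|\dot x_i|\le\sqrt{2MK}$. With (\ref{eq:mass}) we obtain, at late times,
\begin{equation}
|S|\le CM,\qquad |S|\le C\sqrt{MK}+C(\epsilon+y-L)M.
\label{eq:S}
\end{equation}
Let $V=K+\rho S-(1+\rho)\epsilon\sum_i(x_i-x_i^0)$. Lemma~\ref{lem:energy} and (\ref{eq:mass}) give
\begin{equation}
\dot V\le-\sigma K+C\epsilon M .
\label{eq:V}
\end{equation}
Since $|V-K|\le CM$, we have $\dot V\le-\sigma V+CM$. Therefore, at late times,
\begin{equation}
|V|\le CM,\qquad K\le CM.
\label{eq:KM}
\end{equation}

Next let $12\epsilon\le\delta\le1/4$. A unit counted by $k_t(L+\delta)$ has $\alpha x_i(t)>\delta/2$ or $b_i>L+\delta/2$. There are at most $2\alpha M/\delta$ units of the first kind. To count the second kind, take a late time at which $y\le L+2\epsilon$. At that time each of them has $\dot x_i\ge u_i-y\ge\delta/4$, while $|\dot x|^2\le CM$ by (\ref{eq:KM}). Hence, at late times,
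\begin{equation}
k_t(L+\delta)\le CM/\delta^2 .
\label{eq:count}
\end{equation}

\medskip\noindent\emph{Step 2: the kinetic energy can be small only when $y$ is near $L$.}
We claim that for each $\delta\in(0,1/4]$ there are $\eta(\delta)\in(0,\delta]$ and $\epsilon(\delta)>0$, depending only on $\delta$ and the parameter set, such that for $\epsilon\le\epsilon(\delta)$ and at late times
\begin{equation}
K\le\eta(\delta)^2M\quad\Longrightarrow\quad y<L+3\delta .
\label{eq:barrier}
\end{equation}
In this step $c,C$ may depend on $\delta$, but not on $\eta$ or $\epsilon$. Put $\lambda=L+2\delta\ge\delta$. Given $\eta\le\delta$, call a late time \emph{quiet} if $K\le\eta^2M$ and $y\ge\lambda$. We first describe $f_t$ at a quiet time $t$.

The bound on $\Gamma$ and $y\ge\delta$ give
\begin{equation}
|v-y|\le|[v]_+-y|+[-v]_+\le C\eta M .
\label{eq:vy}
\end{equation}
The units with $w_i\le-\eta$ have $\dot x_i=-x_i$ and total activity at most $K/\eta\le\eta M$. The other units number $k_t(y-\eta)\le CM$ by (\ref{eq:count}), so their $|\dot x_i|$ sum to at most $C\sqrt{MK}\le C\eta M$. By (\ref{eq:f}) and (\ref{eq:vy}), it follows that
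\begin{equation}
|f_t(y)|\le C\eta M,\qquad k_t(y-\eta)\ge\mu(t)-\eta M.
\label{eq:quiet}
\end{equation}

We now show that $\mu(t)\ge cM$ if $\eta$ is small. Take a late time $t'$ with $\mu(t')\ge M-2$. By (\ref{eq:KM}), $v-y\le C\sqrt M$ at $t'$. With (\ref{eq:vy}) this gives $X(t')-X(t)\le C\sqrt M+C\eta M$. Using (\ref{eq:mass}),
\begin{align*}
M-2&\le\sum_i\big(\min(x_i^0,1)+x_i(t')-x_i^0\big)\\
&\le C\mu(t)+X(t')-X(t)\le C\mu(t)+C\sqrt M+C\eta M .
\end{align*}
For small $\eta$ this proves $\mu(t)\ge cM$ whenever $M$ exceeds a constant $M_0$. If $M\le M_0$, then (\ref{eq:vy}) gives $\beta X\ge v\ge\delta/2$ for small $\eta$, and again $\mu(t)\ge\min(X,1)\ge cM$.

For small $\eta$, (\ref{eq:quiet}) now shows that $k_t(\zeta)\ge cM$ for all $\zeta\le y-\eta$. These counts are positive integers and $a<\beta$, so $k_t(\zeta)-a/\beta\ge(1-a/\beta)k_t(\zeta)$. Integrate the second identity in (\ref{eq:f}) from $\zeta$ to $y$, and use (\ref{eq:count}) for the upper bound. At every quiet time we obtain
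\begin{equation}
c\,(y-\zeta)-C\eta\ \le\ \frac{f_t(\zeta)}M\ \le\ C(y-\zeta)+C\eta\qquad(\lambda\le\zeta\le y).
\label{eq:shape}
\end{equation}

Suppose that $t_1$ is quiet and $y(t_1)\ge\lambda+\delta$. Since $\liminf y<\lambda$, there is a first time $t_2>t_1$ with $y(t_2)=\lambda$. Lemma~\ref{lem:force}, (\ref{eq:count}) and the lower bound in (\ref{eq:shape}) at $t_1$ give
\[
f_t(\lambda)\ge(c\delta-C\eta-C\epsilon)M,\qquad \dot H\le C\epsilon M\qquad\text{on }[t_1,t_2].
\]
Let $\eta$ and $\epsilon$ be small. At each quiet time in $[t_1,t_2]$, the upper bound in (\ref{eq:shape}) then forces $y-\lambda\ge c'$. At such a time the lower bound gives
\[
H\le\big(\eta^2-\tfrac12c\,(y-\lambda)^2+C\eta\big)M\le-c''M .
\]
Here $c',c''>0$ do not depend on $\eta$ or $\epsilon$. Fix such an $\eta$, and let $t_3$ be the last quiet time in $[t_1,t_2]$. On $(t_3,t_2)$, (\ref{eq:V}) gives $\dot V\le-\sigma\eta^2M/2$ for small $\epsilon$. Hence $t_2-t_3\le C/\eta^2$ by (\ref{eq:KM}), and
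\[
0\le\Gamma(t_2)=H(t_2)\le-c''M+C\epsilon M/\eta^2 .
\]
This is false for small $\epsilon$, which proves (\ref{eq:barrier}).

\medskip\noindent\emph{Step 3: the kinetic energy is small at all late times.}
Constants are again independent of $\delta$. Fix $\delta\le1/4$, and let $\epsilon\le\delta$ be small enough. At a late time with $K\le\eta(\delta)^2M$, (\ref{eq:S}) and (\ref{eq:barrier}) give $|V|\le C\delta M$. At any other late time, (\ref{eq:V}) gives $\dot V\le-\sigma\eta(\delta)^2M/2$. Since $V$ is bounded, times of the first kind occur arbitrarily late, and $V$ is monotone on the gaps between them. Therefore $|V|\le C\delta M$ at all late times.

Integration of (\ref{eq:V}) now gives $\int_{t-1}^tK\le C\delta M$. By the first inequality of Lemma~\ref{lem:energy} and (\ref{eq:mass}),
\[
K(t)\le K(s)+2a\int_{t-1}^tK+C\epsilon M\qquad(t-1\le s\le t).
\]
Averaging over $s$ yields $K(t)\le C\delta M$. Choose $\delta$ so that $C\delta\le\eta(1/4)^2$, and require also that $\epsilon\le\epsilon(1/4)$. Then (\ref{eq:barrier}) gives $y<L+3/4$ at all late times. This contradicts $\limsup y=L+1+\epsilon$.
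\end{proof}

\subsection{Stability of arbitrarily coupled WTAs}

\subsubsection{Boundedness}

Proposition~\ref{prop:gain} concerns bounded trajectories, so we must first exclude run-away activity. If $\beta/\tau\le\rho^2$, put $\gamma_b=1+\beta-\alpha$. Otherwise put
\[
\gamma_b=\frac{1+\beta-\alpha}{1+\sqrt{\beta\tau}\,e^{-\sigma T}},\qquad
T=\frac{\pi-\arctan(\omega/\rho)}{\omega},\qquad \omega=\sqrt{\beta/\tau-\rho^2}.
\]

\begin{proposition}\label{prop:bounded}
If (\ref{eq:range}) holds and $\|W\|<\gamma_b$, every trajectory of the network is bounded.
\end{proposition}

The proof is in Appendix A.

\subsubsection{Convergence}

Fix $C_1$ for a compact neighborhood of $(\alpha,\beta,\tau)$ inside the range (\ref{eq:range}). In order to obtain a rate, we apply the small-gain argument to approximate solutions too. For $\epsilon\ge0$, an \emph{$\epsilon$-trajectory} is a bounded Lipschitz function that satisfies each differential equation of the network, for large $t$, up to an additive error of size at most $\epsilon$.

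\begin{lemma}\label{lem:smallgain}
Let the parameters lie in this neighborhood, and let $C_1\|W\|<1$. There is a constant $C$, which may depend on the network, such that every $\epsilon$-trajectory satisfies $\osc z_j\le C\epsilon$ for all $j$.
\end{lemma}

\begin{proof}
Compute $w_i(t)$ from the $\epsilon$-trajectory by (\ref{eq:x}) and (\ref{eq:u}). Starting from zero at a large time, solve
\[
\dot{\hat x}_i=-\hat x_i+[w_i]_+,\qquad \tau\dot{\hat y}_m=-\hat y_m+[\beta\hat X_m-\theta_m]_+ ,
\]
where $m$ labels the WTAs. The differences $\hat x_i-x_i$, and then $\hat y_m-y_m$, obey stable scalar linear equations whose forcing has upper limit at most $C\epsilon$ in absolute value. Hence $\fl{\hat z_j-z_j}\le C\epsilon$ for all $j$.

On WTA $m$, the function $\hat z$ is an exact, bounded, nonnegative solution for the inputs $\hat u_i=w_i-\alpha\hat x_i+\hat y_m$. Let $A=\max_i\fl{\hat x_i}<\infty$, with the maximum taken over the whole network. Delays do not change $\fl\cdot$, so $\fl{\hat u_i}\le\|W\|A+C\epsilon$. Proposition~\ref{prop:gain} bounds both $A$ and $\osc\hat y_m$ by $C_1(\|W\|A+C\epsilon)$. Since $C_1\|W\|<1$, the lemma follows.
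\end{proof}

Set
\[
\gamma_0=\tfrac12\min(\gamma_b,\ 1/C_1,\ 1/C_2),
\]
where $C_2=C_2(\alpha,\beta,\tau)$ is defined in Appendix B. If $\|W\|\le\gamma_0$, Proposition~\ref{prop:bounded} and Lemma~\ref{lem:smallgain} with $\epsilon=0$ show that every trajectory converges. Its limit $z^*=(x^*,y^*)$ is necessarily an equilibrium.

\subsubsection{Exponential rate}\label{sec:rate}

Linearization does not suffice here, because units may be exactly at threshold at $z^*$. Let $h=-\limsup t^{-1}\log|z(t)-z^*|\ge0$, and suppose that $h<\kappa$ for a small $\kappa<\min(1,1/\tau)$.

Modify the network by replacing the leak terms $-x_i$ and $-y_m$ by $-(1-h)x_i$ and $-(1-h\tau)y_m$, and $W_{ij}$ by $W_{ij}e^{hd_{ij}}$. After rescaling time and $y$, this is again a network of our type, with
\[
\alpha'=\frac{\alpha}{1-h},\quad \beta'=\frac{\beta}{(1-h)(1-h\tau)},\quad
\tau'=\frac{\tau(1-h)}{1-h\tau},\quad \|W'\|\le\frac{e^{hd}\,\|W\|}{1-h}.
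\]
We choose $\kappa=\kappa(\alpha,\beta,\tau,d)$ so small that Lemma~\ref{lem:smallgain} applies to it. Let $\tilde z=(x^*,y^*/(1-h\tau))$. Choose the inputs of the modified network so that $w_i$ at $\tilde z$ equals $1-h$ times its original value at $z^*$. Then $\tilde z$ is an equilibrium, and all rectifier arguments have the same signs as at $z^*$.

Near an equilibrium, each rectifier acts on a deviation $s$ of its argument as $s$, $[s]_+$ or $0$, according to whether the argument is positive, zero or negative. The local equations for the deviations are therefore positively homogeneous. Extend them to all deviations by homogeneity. For large $t$, the function $E(t)=e^{ht}(z(t)-z^*)$ solves these equations for the modified network, and $\limsup t^{-1}\log|E(t)|=0$.

We normalize $E$ by a slowly varying envelope, a standard device in the theory of Lyapunov exponents. For $0<\eta\le1$ let
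\[
N(t)=\sup_{s\ge0}|E(s)|\,e^{-\eta|t-s|}.
\]
This is finite and positive, $|E|\le N$, and $\log N$ is $\eta$-Lipschitz. The supremum is attained, and any maximizer $s$ satisfies $N(s)=|E(s)|$. The maximizers are unbounded as $t\to\infty$, since otherwise $E(t)=O(e^{-\eta t})$. Hence $\limsup|E|/N=1$.

By homogeneity, $E_1=E/N$ and $E_2=\sin^2(\eta t)E_1$ solve the deviation equations up to errors $O(\eta)$. For a fixed small $r>0$, both $\tilde z+rE_1$ and $\tilde z+rE_2$ are thus $O(\eta)$-trajectories of the modified network. By Lemma~\ref{lem:smallgain}, $\osc|E_1|$ and $\osc|E_2|$ are $O(\eta)$. The first estimate gives $\liminf|E_1|\ge1-O(\eta)$, and hence $\osc|E_2|\ge1-O(\eta)$. For small $\eta$ this contradicts the second estimate.

Therefore $h\ge\kappa$, which proves Theorem~\ref{thm:main}(a). Part (b) is proved in Appendix B.

\subsubsection{Example: the limits of directed coupling}

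Let $\gamma_*$ be the supremum of the numbers $\gamma$ such that all trajectories of all networks with $\|W\|\le\gamma$ converge. Under (\ref{eq:range}),
\begin{equation}
0<\gamma_*\le\min(\alpha-1,\ 1+\beta-\alpha,\ 1+1/\tau-\alpha).
\label{eq:upper}
\end{equation}
Positivity follows from Theorem~\ref{thm:main}. For the last two terms, join two WTAs with $n=1$ by a reciprocal weight $\gamma$. Their synchronous solutions are those of one WTA with self-excitation $\alpha+\gamma$, so the converse part of Theorem~\ref{thm:main} applies.

For the first term, take two WTAs with excitatory units $\{0,2\}$ and $\{1,3\}$, a common threshold $\theta$ and a common input $I>0$. Let unit $i$ excite unit $i+1$ (mod 4) with weight $\gamma>a$ and no delay. At an equilibrium both inhibitory rates are at least $I$, and
\[
ax_i+\gamma x_{i-1}+I+\theta\le\beta(x_i+x_{i+2}),\qquad\text{with equality if }x_i>0 .
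\]
Each WTA thus has a nonzero excitatory unit. If some unit is zero, we may rotate the labels so that $x_3=0<x_0$, and then $x_1>0$. The equalities for units 0 and 1 give
\[
(\beta-a)x_0\le I+\theta\le(\beta-a)x_1 .
\]
The conditions for units 2 and 0 give $\gamma x_1\le ax_0\le ax_1$, which is impossible. Hence all units are positive at every equilibrium.

Near such a point, $D_0=x_0-x_2$ and $D_1=x_1-x_3$ obey
\[
\dot D_0=aD_0-\gamma D_1,\qquad \dot D_1=\gamma D_0+aD_1,
\]
so $D_0^2+D_1^2$ grows like $e^{2at}$. A convergent trajectory must eventually lie in the invariant subspace $D_0=D_1=0$, and by uniqueness of solutions it must start there. \emph{No other trajectory converges.}

For instance, take $\alpha=1.3$, $\beta_1=3.2$, $\beta_2=0.25$ and $\tau=1$, as in the large simulations of \citet{RDS11}. Their bound for reciprocal weights is $2\sqrt\beta-\alpha\approx0.49$. Their bound for unidirectional weights, evaluated at zero reciprocal weight, is $1-\alpha/2=0.35$. The weight $\gamma=0.32$ is below both, and also below $\gamma_b\approx0.41$. Almost every trajectory of our example is then bounded but never settles. So their numerical bounds do not guarantee convergence under arbitrary wiring.

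\subsection{Stability of bidirectionally coupled groups of WTAs}

Memory circuits combine strong reciprocal connections with directed ones. Define a \emph{group} to be a finite set of WTAs whose excitatory units are connected, without delay, by a symmetric matrix $B$. This includes excitation between neighbors in the same WTA. A \emph{pattern} $\ell$ declares each rectifier to be on (the identity) or off (zero), and so determines a Jacobian $J_\ell$. The group is \emph{nondegenerate} if every $J_\ell$ is invertible. For fixed $B_0$, the group with $B=\gamma B_0$ is nondegenerate for all but finitely many $\gamma$: each $\det J_\ell$ is a polynomial in $\gamma$ that is nonzero at $\gamma=0$ (Appendix B).

\begin{theorem}\label{thm:group}
Consider a nondegenerate group with $\alpha>1$, in which all eigenvalues of $B$ are at most $\gamma$, where
\begin{equation}
0\le\gamma<1+\min(\beta,1/\tau)-\alpha .
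\label{eq:sym}
\end{equation}
There is $\gamma_B>0$, depending on the group, with the following property. If any number of copies of the group are coupled by (\ref{eq:u}) with $\|W\|\le\gamma_B$, then every trajectory converges exponentially to an equilibrium.
\end{theorem}

\begin{proof}
Constants may now depend on the group. Let $z$ be the state of one copy, and include $(Bx)_i$ in $w_i$. Sum $\Gamma$, $K$ and $S$ over its WTAs, and add $-\frac12x^TBx$ to $S$. Replace $a$ by $a+\gamma$ in $\rho$ and $\sigma$, and put $V=K+\rho S$. Since $\dot x^TB\dot x\le\gamma P$, the proof of Lemma~\ref{lem:energy} gives, when $|u_i-b_i|\le\epsilon$ and $|\dot u_i|\le\epsilon$,
\begin{equation}
\dot V\le-\sigma K+C\epsilon\sqrt K,\qquad |\dot z|\le C\sqrt K .
\label{eq:Vgroup}
\end{equation}

\emph{Boundedness.} Take $b=0$ and $t_0>d$. Suppose that $U$ bounds $|z(t_0)|$ and the thresholds, and bounds $|u_i|$ and $|\dot u_i|$ on $[t_0,t_1]$. For the current pattern, $\dot z=J_\ell z+O(U)$. Hence $|z|\le C(\sqrt K+U)$ and $V\le C(K+U^2)$. By (\ref{eq:Vgroup}), $V\le CU^2$ on $[t_0,t_1]$. On the other hand, $\rho\tau<1$, $a+\gamma<\beta$ and $\sum_mX_m^2\ge|x|^2$, so
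\[
\frac V\rho\ge S+\tau\Gamma=-\frac a2|x|^2-\frac12x^TBx+\sum_m\frac{[v_m]_+^2-\theta_m^2}{2\beta}\ge c|x|^2-CU^2 .
\]
Thus $|x|\le CU$, and the differential equations give $|y|+|\dot x|\le CU$.

In the network, choose $U$ large compared with the external inputs, the thresholds, and the values of $z$ and $\dot z$ on $[0,t_0]$. As long as all $|u_i|$ and $|\dot u_i|$ are at most $U$, they are at most $U/2+C\|W\|U$. If $C\|W\|<1/2$ they never reach $U$, and the trajectory is bounded.

\emph{Gain.} Consider a bounded trajectory of one group with $\max_i\fl{u_i}<\epsilon$. Choose $b$ so that (\ref{eq:Vgroup}) holds at late times. For a suitable constant $C_3$, we have $\dot V\le-c\epsilon|\dot z|$ whenever $K>C_3\epsilon^2$. Let $Z_\ell$ be the closed set of late times at which $K\le C_3\epsilon^2$ and every rectifier agrees with the pattern $\ell$. Let $z_\ell$ be the zero of the affine vector field with pattern $\ell$ and input $b$. On $Z_\ell$ we have $|z-z_\ell|\le C\epsilon$, and so
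\[
S(z)-S(z_\ell)=\sum_i(x_i-w_i)(x_i-x_{\ell,i})+\frac1\beta\sum_m(v_m-y_m)(y_m-y_{\ell,m})+O(\epsilon^2).
\]
For a unit that is on, both factors of its term are $O(\epsilon)$. For a unit that is off, its coordinate in $z_\ell$ vanishes, and the product is $\pm\psi=O(K)$. Hence on $Z_\ell$ the state varies by $O(\epsilon)$ and $V$ varies by $O(\epsilon^2)$.

Traverse a late interval $[t_1,t_2]$. On meeting a set $Z_\ell$ that has not yet been used, skip to its last point in the interval. There is at most one skip per pattern, and $\dot V\le-c\epsilon|\dot z|$ on the remaining intervals. Therefore
\[
c\epsilon\,|z(t_2)-z(t_1)|\le V(t_1)-V(t_2)+C\epsilon^2 .
\]
All late $t_1$ satisfy $V(t_1)\le\limsup V+\epsilon^2$, and there are arbitrarily large $t_2$ with $V(t_2)\ge\limsup V-\epsilon^2$. So any two late states are within $C\epsilon$ of a common state, and $\osc z_j\le C\epsilon$. The equations then give $\osc\dot x_i\le C\epsilon$. Since $x_i$ is bounded, $\liminf|\dot x_i|=0$, and hence $\fl{x_i}\le C\epsilon$.

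This is the conclusion of Proposition~\ref{prop:gain} for the group. The proof of Lemma~\ref{lem:smallgain} now applies with groups in place of WTAs, and gives convergence for small $\|W\|$. The argument of section~\ref{sec:rate} excludes $h=0$; in this case it needs no modification of the network.
\end{proof}

For $\tau=1$ and $\beta<1$, the limit (\ref{eq:sym}) exceeds the earlier reciprocal bound $2\sqrt\beta-\alpha$ by $(1-\sqrt\beta)^2$. The synchronous solutions used for (\ref{eq:upper}) show that it cannot be raised. For $W=0$, this limit is the one that the function of \citet{SRLH98} provides. The new content of Theorem~\ref{thm:group} is that it survives weak directed and delayed coupling between any number of groups.

\section{Discussion}

For hard WTAs, the requirement that modules can be assembled by weak connections places no extra restriction on their parameters. Whenever isolated WTAs converge for all constant inputs, so do all sufficiently weakly coupled networks of them. The meaning of ``sufficiently weak'' is local: each unit has a fixed budget of incoming weight, which does not shrink as modules are added or enlarged. The networks may be multistable, and their asymptotic rate of convergence is also bounded below independently of size.

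Boundedness and convergence turn out to be different design requirements. Run-away activity is prevented by inhibition, with the explicit margin $\gamma_b$. Convergence also requires that a winner can hold its place against the input that its rivals receive. This is the origin of the bound $\gamma_*\le\alpha-1$. In particular, a WTA whose self-excitation only just exceeds its leak tolerates very little directed coupling.

Several limitations remain. We have determined exactly when $\gamma_*$ is positive, but not its value, and we have not evaluated the constant $C_1$. The rate in Theorem~\ref{thm:main} is asymptotic and does not bound decision times, since a trajectory can stay arbitrarily long near an unstable equilibrium. Delays inside the inhibitory loop are not covered. Finally, the constant in Theorem~\ref{thm:group} depends on the group, although not on the number of its copies. Finding $\gamma_*$, or a lower bound of practical size, is the natural next problem.

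\section{Appendix}

\subsection{Appendix A: Proof of Proposition~\ref{prop:bounded}}

Consider the linear system
\[
\dot p=ap-q+1,\qquad \tau\dot q=\beta p-q,\qquad p(0)=p_0\ge0,\quad q(0)=0 .
\]
Its characteristic polynomial is $(s+\sigma)^2+\beta/\tau-\rho^2$, and it is stable by (\ref{eq:range}). Hence $\bar p=\sup_{t\ge0}p(t)$ is finite and depends continuously on $p_0$.

First let $p_0=0$. If $\beta/\tau>\rho^2$, then
\[
\dot p=e^{-\sigma t}\Big(\cos\omega t+\frac\rho\omega\sin\omega t\Big),\qquad
\tau\dot q=\frac\beta\omega e^{-\sigma t}\sin\omega t .
\]
The largest value of $p$ is its first maximum, which occurs at $T$. There
\[
(\beta-a)p-1=\tau\dot q=\sqrt{\beta\tau}\,e^{-\sigma T}.
\]
If $\beta/\tau\le\rho^2$, the corresponding hyperbolic formula, or its limit at $\omega=0$, gives $\dot p>0$. Then $p$ increases to $1/(\beta-a)$. In both cases $\bar p=1/\gamma_b$. We can therefore fix $p_0>0$ with $\bar p\,\|W\|<1$.

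Follow this solution up to the first zero of $\dot p$, or forever if there is none. On this arc $\dot q>0$, because $\dot q(0)>0$ and $\tau\ddot q+\dot q=\beta\dot p\ge0$. The arc is thus a graph $p=R(q)$. Its slope $\nu\ge0$ obeys $\dot\nu=a\nu-1-\nu(\beta\nu-1)/\tau$ and so is bounded. Extend $R$ by a constant beyond the end of the arc. Then $R$ is Lipschitz and nondecreasing on $[0,\infty)$, with $R(0)=p_0$ and $R\le\bar p$. Except possibly at the end of the arc,
\begin{equation}
R'(q)\,\frac{\beta R(q)-q}{\tau}=[aR(q)-q+1]_+ .
\label{eq:R}
\end{equation}
At that end the right side is zero.

Suppose that a unit has $x_i(0)\le p_0$ and that $u_i+\theta\le1$ on $[0,t_1]$. Define $\xi\ge0$ by $\tau\dot\xi=\beta x_i-\xi$ and $\xi(0)=0$. Comparison with (\ref{eq:y}) gives $y+\theta\ge\xi$, and so $\dot x_i\le[ax_i-\xi+1]_+$. By (\ref{eq:R}) and $R'\ge0$,
\[
\frac d{dt}\big(x_i-R(\xi)\big)\le a\big(x_i-R(\xi)\big)
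\]
at almost every time at which $x_i>R(\xi)$. Gronwall's inequality gives $x_i\le R(\xi)\le\bar p$ on $[0,t_1]$. By scaling, $x_i(0)\le p_0U$ and $u_i+\theta\le U$ imply $x_i\le\bar pU$.

Now choose $U$ so large that all initial excitatory rates are at most $p_0U$ and
\[
\max_i|I_i|+\max_m\theta_m+\|W\|\,\bar p\,U<U .
\]
Then there can be no first time at which $u_i+\theta_m=U$ for a unit $i$ of a WTA $m$. Hence all excitatory rates stay at most $\bar pU$, and the inhibitory rates are bounded by (\ref{eq:y}). \qed

\subsection{Appendix B: Selection of winners}

We prove Theorem~\ref{thm:main}(b), so $d=0$. Fix a pattern, and consider an uncoupled WTA with $k\ge1$ excitatory units on. Let $\Pi$ be the $k\times k$ matrix with all entries $1/k$. If the inhibitory unit is on, the transfer matrix from the inputs of these units to their rates is
\[
G(s)=\frac{\mathrm{Id}-\Pi}{s-a}+\Big(s-a+\frac{k\beta}{1+\tau s}\Big)^{-1}\Pi .
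\]
If it is off, $G(s)=(s-a)^{-1}\mathrm{Id}$.

Let $s=\mathrm i\nu$ with $\nu$ real, and put $q=k\beta/(1+\tau^2\nu^2)$. The expression in parentheses equals $q-a+\mathrm i\nu(1-\tau q)$. If $q\ge\frac12(a+\min(\beta,1/\tau))$, its real part is bounded away from zero. Otherwise both $|\nu|$ and $1-\tau q$ are bounded away from zero, uniformly in $k$. Hence $\|G(\mathrm i\nu)\|\le C_2$ in the row-sum norm, for a constant $C_2=C_2(\alpha,\beta,\tau)$.

Now couple the WTAs by $rW$ with $0\le r\le1$. An eigenvector of the Jacobian with eigenvalue $\mathrm i\nu$ vanishes on the excitatory units that are off. On the set $A$ of those that are on, it satisfies $x_A=rG(\mathrm i\nu)W_{AA}x_A$, with $G$ block diagonal. Since $C_2\|W\|<1$, we get $x_A=0$, and then the inhibitory components vanish too. So no Jacobian has an eigenvalue on the imaginary axis, and the number of unstable eigenvalues does not depend on $r$. If some WTA has two excitatory units on, then $a>0$ is an eigenvalue for $r=0$. The pattern is therefore unstable for $r=1$ too.

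Where $\theta_m=0$, replace the inhibitory rectifier by the identity, which changes nothing on the nonnegative orthant. Assign to each equilibrium the pattern in which the remaining rectifiers are on exactly when their arguments are positive. Each pattern has at most one equilibrium. It depends affinely on $I_A$ alone, and $I_A\mapsto x_A$ is a bijection. The argument of an excitatory unit $i$ that is off is $I_i$ plus a function of $I_A$. The argument of an inhibitory unit that is off is either $-\theta_m<0$ or a nonconstant affine function of $I_A$. Thus, for $I$ outside finitely many hyperplanes, no rectifier is at threshold at any equilibrium.

For such $I$, the dynamics near each of the finitely many equilibria are linear and hyperbolic. A trajectory that converges to an equilibrium with two nonzero excitatory units in one WTA eventually lies in its stable subspace, which has measure zero. The vector field is globally Lipschitz, so the flow at each integer time is bi-Lipschitz. The initial states of all such trajectories therefore lie in a countable union of null sets. \qed

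\end{document}
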